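# An Order Barrier for Neural Networks and General Algorithms for the Euler Equations with Shocks and Random Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether flows with shocks can be computed to arbitrarily high order, by a deep neural network or by any other means. A method has order $q$ if it reaches $L^1$ error $\varepsilon$ at cost $O(\varepsilon^{-1/q})$, up to a factor polynomial in the size of the input. For Burgers' equation every order is attainable. We prove that for the one-dimensional Euler equations of a polytropic gas with $1<\gamma\le5/3$, a method of high order would give a fast algorithm for the $k$-SUM problem. Under the average-case $k$-SUM conjecture, no method has order above four, even if its error is only measured in the mean over a random input. Under the worst-case $k$-SUM conjecture no method has order above eight, and under the exponential time hypothesis the order is bounded by an absolute constant. The initial data have arbitrarily small variation, six break points, and any prescribed number of bounded derivatives between them. In the proof, two focusing compression waves make a shock leave behind a prescribed layered medium, and the echoes of a second, weak shock add up the depths of the layers.

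## 1 Introduction

Solutions of hyperbolic conservation laws develop shocks, and in applications their data depend on many uncertain parameters. Deep neural networks (DNNs) are attractive for such problems because they are not tied to a mesh and accept high-dimensional inputs. Chen, Jin and Lyu [8] train a DNN $\mathcal N_\theta(t,x,\omega)$ on the residual of a discontinuous Galerkin scheme. They take the Euler equations as their motivating example and test scalar equations with up to 200 random variables. They observe first and second order on smooth solutions, and close by asking for high-order DNN schemes for shock waves.

For scalar equations there are reasons to expect such schemes. De Ryck and Mishra [10] construct networks of a fixed low order whose size is polynomial in the number of parameters. Further rates for shocks are proved in [5]. For a convex flux, DeVore and Lucier [11] show that the solution can be approximated by free-knot splines at the same rate as the datum, however high that rate is.

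Much less is known for systems. High-order shock-capturing schemes typically drop to first order behind a shock [13], and generic piecewise smoothness can fail [6]. Neither fact limits what a different algorithm, or a deep network, might achieve. Counting arguments give no barrier either, since by $L^1$ stability $O(\varepsilon^{-1/r})$ samples of a piecewise $C^r$ datum determine the solution to within $\varepsilon$. Hardness theorems in computable analysis, such as [15], concern cost polynomial in $\log(1/\varepsilon)$ and are compatible with every algebraic order.

In this work we show that, under standard complexity hypotheses, arbitrarily high order is impossible in gas dynamics. The barrier has three features.

- It covers all algorithms, including adaptive and shock-fitting ones. It also covers networks of any depth, with no limit on the training time.
- It does not move when the data are made smoother between their break points, or smaller in amplitude.
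- It holds for the mean error over a random input, which is the quantity that Monte Carlo training addresses.

The reductions are unconditional. The barriers that follow from them are conditional, and we do not claim that the values four and eight are sharp.

Several tools in the proof are classical. These are the hodograph transformation and the threshold $\gamma=5/3$ for weak shock interactions [9], Bremmer's series of multiple reflections [3], and the extraction of a count by interpolation [17]. Exact solutions with a single shock and prescribed behaviour on its two sides are discussed by Chen and Young [7]. The new step is to combine these tools so that uniformly piecewise smooth data make the flow count $k$-fold sums, with a loss of accuracy due to smoothness whose exponent does not depend on $k$.

Section 2 defines the order of a method and states the results. Section 3 constructs the layered medium and computes its echo. Section 4 proves the barrier, and Section 5 concludes.

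## 2 The order of a method

### 2.1 The Euler equations

Fix a rational $\gamma\in(1,5/3]$. In Lagrangian coordinates the equations are

$$
\tau_t-v_x=0,\qquad v_t+p_x=0,\qquad E_t+(pv)_x=0,\qquad E=\frac{v^2}2+\frac{p\tau}{\gamma-1}. \tag{1}
$$

We abbreviate them as $U_t+F(U)_x=0$ with $U=(\tau,v,E)$. Let $\bar U$ be the state $\tau=p=1$, $v=0$, and put $[U]=\|U-\bar U\|_\infty+\mathrm{TV}(U)$.

We use three facts from the well-posedness theory [2,4]. There are $\delta_*>0$ and an integer $L\ge1$ such that every datum with $[U]\le\delta_*$ has a global entropy solution $\mathcal S_tU$, and the following hold.

**(S1)** For two such data, $\displaystyle\int_{x_1}^{x_2}|\mathcal S_tU-\mathcal S_tU'|\,dx\le L\int_{x_1-Lt}^{x_2+Lt}|U-U'|\,dx$.

**(S2)** A solution with $[U(t)]\le\delta_*$ that is Lipschitz apart from finitely many Lax shocks equals $\mathcal S_tU(0)$.

**(S3)** If $W$ is smooth, is constant near $x=\pm\infty$, and satisfies $[W(t)]\le\delta_*$, then
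$$\|W(1)-\mathcal S_1W(0)\|_{L^1}\le L\int_0^1\|W_t+F(W)_x\|_{L^1}\,dt .$$

The last statement is the error formula [4, Theorem 2.9] together with the short-time existence of classical solutions. We fix the final time $T=L+3$. Any other final time is obtained by scaling $x$ and $t$.

### 2.2 Initial data and random inputs

Given $r\ge1$, $\delta_0\in(0,\delta_*]$ and $\Lambda$, let $\mathcal D$ be the set of data $U_0$ with the following properties:

- $[U_0]\le\delta_0$;
- $U_0$ has six break points in $[-\Lambda,\Lambda]$, at mutual distance at least $1/\Lambda$;
- $U_0$ is constant on the two unbounded intervals, and has $C^r$ norm at most $\Lambda$ on each of the five bounded ones.

A *polynomial datum* is an element of $\mathcal D$ whose pieces are polynomials and whose break points, end states and Chebyshev coefficients are rational. The list of these numbers is the input $\omega$, and $s$ denotes its length in bits. We write $v(t,x,\omega)$ for the velocity in the corresponding entropy solution. A *random input* is a probability measure $\mu$ on the polynomial data.

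### 2.3 Methods and deep neural networks

A *method* is either an algorithm, possibly randomized, or a family of Boolean circuits with one circuit for each $s$ and $\varepsilon$. It receives $\varepsilon$ and $\omega$, reads as many binary digits of $x$ as it needs, and returns a number $\mathcal N(x,\omega)$. Its cost is the running time or the circuit size. Its error is

$$
\mathrm{Err}(\omega)=\int_{-2}^{0}|\mathcal N(x,\omega)-v(T,x,\omega)|\,dx,
$$

averaged over any internal randomness. Asking only for the velocity on one interval makes the lower bounds stronger.

Suppose that the cost is at most $Cs^\kappa\varepsilon^{-1/q}$ for some constants $C$ and $\kappa$. The method has **order $q$** if $\mathrm{Err}(\omega)\le\varepsilon$ for all $\omega$. It has **mean order $q$** for $\mu$ if $\mathbb E_\mu\mathrm{Err}\le\varepsilon$. Order $q$ implies mean order $q$ for every $\mu$.

Point values and cell averages of a polynomial datum can be computed in polynomial time, so the usual schemes are included. A scheme with error $h^n$ and work $h^{-2}$ has every order below $n/2$.

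DNNs $\mathcal N_\theta(x,\omega)$, one for each polynomial degree and each $\varepsilon$, are included as circuits. Consider a ReLU, sigmoid or tanh network with $W$ real weights of size at most $(s/\varepsilon)^C$ and depth $D\le W$. Each layer amplifies errors by at most $(Ws/\varepsilon)^{O(1)}$. Arithmetic with $O(D\log(Ws/\varepsilon))$ bits therefore changes the output by at most $\varepsilon$, and gives a circuit of size $WD$ up to logarithmic factors. Hence networks of accuracy $\varepsilon$ with $W\le Cs^\kappa\varepsilon^{-1/q}$ give every order below $q$ if their depth is polylogarithmic. They give every order below $q/2$ whatever their depth.

Training a network that takes $\omega$ as an input is free in this model. If a new network is trained for each $\omega$, the training time counts as cost.

### 2.4 Main results

In *$k$-SUM* one is given $k$ lists of $N$ integers with $O_k(\log N)$ bits. The task is to decide whether one entry can be chosen from each list so that the sum is zero.

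In *random $k$-SUM* one is given $n$ independent uniform integers in $[-n^k,n^k]$. The task is to find $k$ of them with sum zero, with probability bounded below as $n\to\infty$.

Meeting in the middle solves both problems with exponent $\lceil k/2\rceil$. The $k$-SUM conjectures say that this is optimal; see [1] and [12]. We need only their weaker forms for large $k$.

**(H1)** There is no $c<1/2$ such that random $k$-SUM is solvable at cost $O(n^{ck})$ for all large odd $k$.

**(H2)** There is no $c<1/2$ such that $k$-SUM is solvable at cost $O(N^{ck})$ for all large odd $k$.

**(H3)** For some $c_0\in(0,1]$, 3-SAT with $M$ variables and clauses in total is not solvable at cost $O(2^{c_0M})$.

By [14], (H3) is the exponential time hypothesis. The hypotheses refer to randomized algorithms when the method is an algorithm, and to circuits when it is a circuit family.

**Theorem 2.1.** *For every $r\ge1$ and $\delta_0\in(0,\delta_*]$ there are $\Lambda$ and a random input $\mu$ with the following property. For every $\kappa$ there is $K=K(r,\kappa)$ such that, for all $q\ge1$ and all odd $k\ge3$:*

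*(a) a method of mean order $q$ for $\mu$ solves random $k$-SUM at cost $O(n^{2k/q+K})$;*

*(b) a method of order $q$ solves $k$-SUM at cost $O(N^{4k/q+K})$.*

**Corollary 2.2 (order barrier).** *Let $r,\delta_0,\Lambda,\mu$ be as above. Under (H1), no method has mean order greater than $4$ for $\mu$. Under (H2), no method has order greater than $8$. Under (H3), no method has order greater than $8/c_0$.*

In particular, under (H1), networks with $Cs^\kappa\varepsilon^{-1/q}$ polynomially bounded weights and mean error $\varepsilon$ require $q\le4$ at polylogarithmic depth, and $q\le8$ at any depth.

**Remark 2.3.** Burgers' equation has no such barrier. By the Hopf–Lax formula, $u(T,\cdot)$ is the derivative of $\min_y\{\int_0^yu_0+(x-y)^2/(2T)\}$. For a piecewise polynomial datum, this minimum is computed to accuracy $\varepsilon^2$ in time polynomial in $s$ and $\log(1/\varepsilon)$. A difference quotient with step $\varepsilon$ then has $L^1$ error $O(\varepsilon)$, because $u(T,\cdot)$ has bounded variation.

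## 3 A layered medium and its echo

### 3.1 Shocks that leave the gas at rest

Put $g=(\gamma+1)/(2\gamma)\in[4/5,1)$. On the isentrope $\tau=p^{-1/\gamma}$ the sound speed is $c=\sqrt\gamma\,p^g$. The Riemann invariants

$$\alpha=v+\int_1^p\frac{dp'}{c(p')},\qquad \beta=v-\int_1^p\frac{dp'}{c(p')}$$

satisfy $\alpha_t+c\alpha_x=0$ and $\beta_t-c\beta_x=0$.

Consider a right-moving shock with $p=1$, $v=0$ behind it. Let the state ahead lie on this isentrope and have pressure $1-\nu$. The Rankine–Hugoniot conditions give the speed $m$ and the specific volume $\tau_-$ behind the shock:

$$
m^2=\gamma\,(1-(1-g)\nu)(1-\nu)^{1/\gamma},\qquad \tau_-=\frac{1-g\nu}{(1-(1-g)\nu)(1-\nu)^{1/\gamma}} .
$$

The velocity ahead is $-\nu/m$. The sound speed behind is $Z=\sqrt{\gamma/\tau_-}$, and the Lax inequalities $c<m<Z$ hold. Differentiation gives

$$
\frac{d}{d\nu}\log\tau_-=\frac{g(1-g)\nu^2}{\gamma(1-\nu)(1-g\nu)(1-(1-g)\nu)}>0 .
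$$

Since $\sqrt\gamma/m=1+\frac g2\nu+\frac{3g^2}8\nu^2+O(\nu^3)$, the invariants ahead of the shock are

$$
\sqrt\gamma\,\alpha=-2\nu+O(\nu^2),\qquad \sqrt\gamma\,\beta=\frac{g(4-5g)}{24}\nu^3+O(\nu^4).
$$

For $g=4/5$, one more term gives $\sqrt\gamma\,\beta=-\nu^4/125+O(\nu^5)$. Thus both $\alpha$ and $\beta$ have negative derivatives for small $\nu>0$. This is the only use of $\gamma\le5/3$.

Fix a small rational $\delta>0$ and label the shocks by

$$\theta=\tfrac14\log\big(\tau_-(\nu)/\tau_-(\delta)\big)\in[0,b].$$

Here $b\in(0,\delta]$ is rational and so small that $\nu\in[\delta,2\delta]$. From now on $m,\alpha,\beta$ are analytic functions of $\theta$, and

$$
\tau_-=\tau_0e^{4\theta},\qquad Z=Z_0e^{-2\theta},\qquad \alpha'<0,\qquad\beta'<0 .
$$

We take $\delta$ so small that $b\le1/2$ and $1<m<Z<2$. All functions $U$ built below satisfy $[U]=O(\delta+\eta)$, with $\eta$ introduced shortly, so we may also assume $[U]\le\delta_0/2$.

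Let $c(\xi,\zeta)$ be the sound speed of the isentropic state with invariants $\alpha(\xi)$ and $\beta(\zeta)$. It increases with $\alpha-\beta$, so

$$
c_\xi<0<c_\zeta . \tag{2}
$$

### 3.2 Writing the medium

A *profile* is a smooth nondecreasing function $y$ on $[0,b]$ with $y(0)=0$. Its *layered medium* is the stationary solution

$$
p=1,\quad v=0,\quad \tau=\tau_0e^{4\vartheta(x)},\qquad \vartheta(x)=\Big|\Big\{\theta\in[0,b]:\tfrac12\int_0^\theta Zy'\le x\Big\}\Big| .
$$

Thus $y(\theta)$ is the time that sound needs to travel from $x=0$ to the layer $\theta$ and back. An interval on which $y$ is constant produces a contact discontinuity. A smooth profile can therefore describe many sharp interfaces.

Let $U_-$ be the state $p=1$, $v=0$, $\tau=\tau_0$. The medium will be probed by a weak right-moving shock with right state $U_-$. Its speed is $m_\eta=Z_0\sqrt{1+g\eta}$, and its left state $U_\eta$ is

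$$
p=1+\eta,\qquad v=\eta/m_\eta,\qquad \tau=\tau_0-\eta/m_\eta^2 .
$$

**Lemma 3.1.** *If $\|y\|_{C^2}$ and $\eta>0$ are small enough, there are smooth functions $X_3,X_1$ on $[0,b]$ whose derivatives are bounded below by a fixed positive constant and which satisfy*

$$
\|X_3+c(\cdot,0)\|_{C^n}+\|X_1-c(b,\cdot)\|_{C^n}\le C_n\|y\|_{C^{n+1}}\qquad(n\ge0). \tag{3}
$$

*Let $U_0^{y,\eta}$ be the datum with break points*

$$-m_\eta(T-1)<-m(0)<X_3(0)<X_3(b)<X_1(0)<X_1(b)$$

*defined as follows. It equals $U_\eta$ up to the first break point and $U_-$ between the first and the second. Beyond the second it is isentropic, with invariants $\alpha(X_3^{-1}(x))$ and $\beta(X_1^{-1}(x))$, where the inverses are extended by the constants $0$ and $b$.*

*Then $\mathcal S_{T-1}U_0^{y,\eta}$ equals $U_\eta$ for $x<0$ and equals the layered medium of $y$ for $0<x<L$.*

*Proof.* Assume first that $y'>0$. Put $G=Zy'/(2m)$ on $[0,b]$ and $G=1$ elsewhere. Extend $m,\alpha,\beta,\tau_-$ continuously by constants outside $[0,b]$. We prescribe the main shock as the curve

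$$t=1+\int_0^\theta G,\qquad x=\int_0^\theta mG,\qquad\theta\in\mathbb R,$$

and construct the flow ahead of it backward in time.

*Step 1: the hodograph equations.* On the half-plane $\zeta\le\xi$, solve the linear Volterra system

$$
\begin{aligned}
A(\xi,\zeta)&=A_0(\zeta)+\int_\zeta^\xi\Big(\frac{c_\zeta}{2c}B\Big)(\xi',\zeta)\,d\xi',\\
B(\xi,\zeta)&=B_0(\xi)-\int_\zeta^\xi\Big(\frac{c_\xi}{2c}A\Big)(\xi,\zeta')\,d\zeta'.
\end{aligned}\tag{4}
$$

Here $A_0=G(m+c)/(2\sqrt c)$ and $B_0=G(m-c)/(2\sqrt c)$, with $c$ evaluated on the diagonal. Picard iteration converges locally uniformly. The solution is smooth on each region cut out by the lines $\xi,\zeta\in\{0,b\}$. By (2), both integral terms are nonnegative at every iteration. Hence $A\ge A_0$ and $B\ge B_0$, and both are bounded below by a positive constant.

We have $A_\xi=c_\zeta B/(2c)$ and $B_\zeta=c_\xi A/(2c)$. Therefore the forms

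$$
d\hat t=c^{-1/2}(A\,d\zeta-B\,d\xi),\qquad d\hat x=c^{1/2}(A\,d\zeta+B\,d\xi) \tag{5}
$$

are closed. Normalize their primitives by $\hat t(0,0)=1$ and $\hat x(0,0)=0$. On the diagonal, $d\hat t=G\,d\theta$ and $d\hat x=mG\,d\theta$, so the diagonal is mapped to the main shock.

*Step 2: inversion.* The function $\hat t$ increases in $\zeta$ and decreases in $\xi$, at rates bounded below. Each level set $\hat t=t$ is therefore a piecewise smooth increasing graph $\zeta=\zeta(\xi)$. It starts on the diagonal and continues for all larger $\xi$. Along it, $d\hat x=2\sqrt c\,B\,d\xi$, so $\hat x$ increases to $+\infty$.

It follows that $(\hat t,\hat x)$ is a bijection onto the region ahead of the shock, with a Lipschitz inverse. The lines $\xi=\mathrm{const}$ have speed $c$, and the lines $\zeta=\mathrm{const}$ have speed $-c$. Hence $\alpha(\xi)$ and $\beta(\zeta)$ define a Lipschitz isentropic solution of (1) in that region.

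Behind the shock we place the layered medium. At the point of the shock with parameter $\theta$, the two states and the speed are exactly those of Section 3.1. The curve is thus a Lax shock.

For $t<T-1$ we also insert the probe along $x=m_\eta(t-T+1)$. This line lies in $x<\min\{0,m(0)(t-1)\}$, where the state is $U_-$. By (S2), we have constructed the entropy solution on $[0,T-1]$. For small $y$ we have $\int_0^bG\le1$. At time $T-1=L+2$ the main shock has therefore passed $x=L$.

*Step 3: the datum.* On the triangle $0\le\zeta\le\xi\le b$, system (4) involves only the values of $G$ on $[0,b]$. It has fixed smooth kernels, so differentiating it shows inductively that the $C^n$ norms of $A$ and $B$ there are at most $C_n\|y\|_{C^{n+1}}$. For small $y$, we have $\hat t\ge1/2$ on this triangle.

Followed backward in time, the characteristics leave the triangle through $\zeta=0$ or $\xi=b$, and are straight afterwards. They reach $t=0$ at

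$$
X_3(\xi)=(\hat x-c\hat t)(\xi,0),\qquad X_1(\zeta)=(\hat x+c\hat t)(b,\zeta). \tag{6}
$$

This identifies the datum and proves (3). The lower bounds on $X_3'$ and $X_1'$, and the ordering of the break points, follow from (2), (3) and $c(0,0)<m(0)$.

For a general profile, define $X_3,X_1$ by (4)–(6) on the triangle. Apply the result to $y+\iota\theta$ and let $\iota\downarrow0$. The data and the layered media converge in $L^1$, and (S1) gives the claim. ∎

### 3.3 Reading the medium

For odd $n$, call a tuple *alternating* if $\theta_1>\theta_2<\theta_3>\dots<\theta_n$. Define

$$
R_{y,n}(z)=\big|\{\theta\in[0,b]^n\text{ alternating}:\ y(\theta_1)-y(\theta_2)+\dots+y(\theta_n)\le z\}\big|,
$$

$$
R_y=\sum_{n\text{ odd}}(-1)^{(n-1)/2}R_{y,n}.
$$

The term $R_{y,n}(z)$ collects the echoes that return within time $z$ after $n$ reflections. The next lemma shows that this series describes the nonlinear solution, however fine the layers are.

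**Lemma 3.2.** *Let $v^{y,\eta}$ be the velocity of the solution in Lemma 3.1. With $C$ independent of $y$ and $\eta$,*

$$
\int_0^1\Big|v^{y,\eta}\big(T,Z_0(z-1)\big)-\frac\eta{Z_0}\big(1+R_y(z)\big)\Big|\,dz\le C\eta^2 .
$$

*Proof.* Measure time from $T-1$.

*Step 1: linear acoustics in a smooth medium.* Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ for $x\le0$ and $\vartheta=b$ for large $x$. Put $Z=Z_0e^{-2\vartheta}$ and consider

$$P_t+Z^2V_x=0,\qquad V_t+P_x=0 .$$

In the coordinate $d=\int_0^xdx'/Z$, the functions $f^\pm=e^\vartheta(P\pm ZV)/2$ satisfy

$$f^+_t+f^+_d=\vartheta_df^-,\qquad f^-_t-f^-_d=-\vartheta_df^+ .$$

Let $H_\iota$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\iota,\infty)$. The solution with initial values $f^+=H_\iota(-d)$ and $f^-=0$ satisfies

$$
\begin{aligned}
f^+(t,d)&=H_\iota(t-d)+\int_{d'<d}f^-(t-d+d',d')\,d\vartheta(d'),\\
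f^-(t,d)&=-\int_{d'>d}f^+(t+d-d',d')\,d\vartheta(d').
\end{aligned}
$$

We solve these equations by iteration. Up to sign, the term of order $n$ is an integral of $H_\iota(t\mp d-\psi(d_1,\dots,d_n))$ against $d\vartheta^{\otimes n}$. Here $\psi$ is linear, and the domain of integration depends on $d$ but not on $t$. After differentiating in $t$ and enlarging the domain to the whole space, we obtain

$$
\|f^\pm(t)\|_\infty\le\sum_{n\ge0} b^n\le2,\qquad \|f_t^\pm(t)\|_{L^1}\le\sum_{n\ge0} b^n\le 2 .
$$

The acoustic equations then give

$$
\|P\|_\infty+\|V\|_\infty+\|P_x(t)\|_{L^1}+\|V_x(t)\|_{L^1}\le C, \tag{7}
$$

uniformly in $\vartheta$ and $\iota$. For $0\le z\le1$ and $\iota<1$, the iteration also gives

$$
Z_0V\big(1,Z_0(z-1)\big)=1+\sum_{n\text{ odd}}(-1)^{\frac{n-1}2}\int_{d_1>d_2<\dots<d_n}H_\iota\big(z-2(d_1-d_2+\dots+d_n)\big)\,d\vartheta^{\otimes n}. \tag{8}
$$

*Step 2: the nonlinear error.* Define $W$ by $p=1+\eta P$, $v=\eta V$ and $\tau=\tau_0e^{4\vartheta}p^{-1/\gamma}$. Its three residuals in (1) are $\varrho$, $0$ and $-p\varrho$, where

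$$\varrho=\eta\,(p^{-1-1/\gamma}-1)V_x .$$

By (7), $\|\varrho(t)\|_{L^1}\le C\eta^2$ and $[W(t)]=O(\delta+\eta)$. Hence (S3) gives

$$
\|W(1)-\mathcal S_1W(0)\|_{L^1}\le C\eta^2 . \tag{9}
$$

*Step 3: passage to the limit.* In the coordinate $d$, choose $d\vartheta$ as follows. Take the image of Lebesgue measure on $[0,b]$ under $y/2$, and convolve it with a mollifier supported in $(0,\iota)$. The quantile function of the result is within $\iota$ of $y/2$. Substituting this quantile function in (8) shows that the right side tends to $1+R_y$, boundedly and almost everywhere, as $\iota\to0$.

At the same time $W(0)$ converges in $L^1_{\rm loc}$. For $x>0$ the limit is the layered medium. For $x<0$ it is a constant state within $O(\eta^2)$ of $U_\eta$. Lemma 3.1, (S1) and (9) complete the proof. ∎

## 4 The order barrier

In this section $k\ge3$ is odd and fixed, and $N$ is large. Constants $C$ may depend on $k$. Exponents do not, unless $k$ is displayed in them.

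### 4.1 Echoes count sums

Let $a=(a_{ij})$, with $1\le i\le k$ and $1\le j\le N$, be $k$ lists of integers in $[-Q,Q]$. Put

$$
\mathcal C_a(u)=\#\{(j_1,\dots,j_k):a_{1j_1}+\dots+a_{kj_k}\le u\}.
$$

We use the parameters

$$
\rho=\frac1{8k},\quad w=\frac\rho{4kQ},\quad \Delta=\frac1{2kN+1},\quad \sigma=\frac1{\lceil N^{1/k}\rceil},\quad \ell=N^{-2r-3},\quad J=k^2+2k .
$$

Assign to the entry $a_{ij}$ the level $3\rho+wa_{ij}$ if $i$ is odd, and the level $\rho-wa_{ij}$ if $i$ is even.

Let $\varphi$ be a smooth nondecreasing function that rises from $0$ to $1$ on $[0,1]$ and equals $1$ afterwards, built as follows. It has one plateau of length $\Delta$ for each entry, at the level of that entry. The plateaus alternate with $kN+1$ transitions of length $\Delta$. Each transition is an affine copy of $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$, $0<t<1$, and is constant if the two adjacent levels coincide.

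For $I\subset\{1,\dots,k\}$, obtain $\varphi_I$ by deleting the plateaus of all lists $i\notin I$ and closing the gaps. For $1\le l\le J$, define the profile

$$
y_{I,l}(\theta)=\ell\,\varphi_I\big(\theta/(l\sigma)\big).
$$

For large $N$ we have $J\sigma\le b$ and $(\sigma\Delta)^{-1}\le N^2$. Thus

$$
\|y_{I,l}\|_{C^n}\le C_nN^{2n-2r-3}. \tag{10}
$$

Let $\lambda_1,\dots,\lambda_J$ be the rational numbers determined by the Vandermonde system $\sum_l\lambda_ll^n=\delta_{nk}$, $1\le n\le J$. Put

$$
\lambda_{I,l}=\frac{(-1)^{(k-1)/2+k-|I|}\,\lambda_l}{(\frac{k+1}2)!\,(\frac{k-1}2)!\,(\sigma\Delta)^k},\qquad z(u)=(k+2)\rho+wu .
$$

Note that $|\lambda_{I,l}|\le CN^{k+1}$.

**Lemma 4.1.** *There is a number $B_a$, independent of $u$, such that uniformly for $|u|\le Q$,*

$$
\sum_{I,l}\lambda_{I,l}\Big(1+R_{y_{I,l}}\big(\ell z(u)\big)\Big)=\mathcal C_a(u)+B_a+O(1/N).
$$

*Proof.* The terms $1$ cancel in the sum over $I$. Write $z=z(u)\in(0,1)$.

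For an alternating tuple, the alternating sum of the values of a nonnegative nondecreasing function is at least each of those values. Hence points where $\varphi_I=1$ do not contribute, and

$$
R_{y_{I,l},n}(\ell z)=(l\sigma)^n\,\Phi_{I,n}(z).
$$

Here $\Phi_{I,n}(z)\in[0,1]$ is the measure of the alternating tuples in $[0,1]^n$ whose alternating $\varphi_I$-sum is at most $z$. By the choice of the $\lambda_l$,

$$
\sum_l\lambda_lR_{y_{I,l}}(\ell z)=(-1)^{(k-1)/2}\sigma^k\Phi_{I,k}(z)+O(\sigma^{J+1}).
$$

After division by $(\sigma\Delta)^k$, the remainder is $O(\sigma^{k^2+k}N^k)=O(1/N)$.

Closing gaps preserves order and measure. So $\Phi_{I,k}(z)$ is the measure of the corresponding tuples for $\varphi$ that avoid the plateaus of the lists outside $I$. By inclusion–exclusion, $\sum_I(-1)^{k-|I|}\Phi_{I,k}(z)$ is the measure of those tuples that meet a plateau of every list. Such a tuple has exactly one point for each list. There are two cases.

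- *The odd lists occupy the odd positions.* The tuple is then automatically alternating, and its alternating sum is $z(\sum_ia_{ij_i})$. These tuples contribute $(\frac{k+1}2)!(\frac{k-1}2)!\,\Delta^k\,\mathcal C_a(u)$.
- *Some even list occupies an odd position.* Then some odd list occupies an even position. The alternating sum is at most $(k+2)\rho-4\rho+\rho/4<z(-Q)$. The contribution of these tuples does not depend on $u$. ∎

### 4.2 The data are cheap to compute

We must check that the hard work is not hidden in preparing the datum.

**Lemma 4.2.** *There are $\Lambda$, independent of $k$, and an absolute constant $\kappa_0$ with the following property. Let $Q$ and $1/\eta\ge N$ be integers bounded by a fixed power of $N$. From $a,I,l,\eta$ one can compute, in time $O(N^{\kappa_0})$, a polynomial datum $\omega_{I,l}$ in $\mathcal D$ with*

$$
\|v(T,\cdot,\omega_{I,l})-v^{y_{I,l},\eta}(T,\cdot)\|_{L^1(-2,0)}\le\eta^2 .
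$$

*Proof.* Write $y=y_{I,l}$. By (10), $\|y\|_{C^{r+1}}\to0$ as $N\to\infty$. By (3), the break points of $U_0^{y,\eta}$ converge to those for $y=0$, $\eta=0$. Its bounded pieces, rescaled to $[-1,1]$, converge in $C^r$. Choose $\Lambda$ so that this fixed limit satisfies the conditions of $\mathcal D$ strictly.

Only the pieces on $X_3([0,b])$ and $X_1([0,b])$ are nonconstant. By (3) and (10), $|X_i^{(n)}|\le C_nN^{2n-2}$ for $n\ge1$. Since $X_i'$ is bounded below, the formula for the derivatives of an inverse function bounds the $C^n$ norms of these pieces by $C_nN^{2n}$ for every $n$.

By the inequalities of Jackson and Markov, their Chebyshev interpolants of degree $N^3$ have $C^r$ error $O(N^{-M})$ for every $M$. It thus suffices to compute the break points, the constant states and the interpolated values to accuracy $N^{-M}$, for a large fixed $M$. The resulting datum lies in $\mathcal D$, and (S1) gives the stated estimate.

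The functions $A_0,B_0,c^{\pm1/2}$ and the kernels in (4) are built piecewise from elementary functions and the inverse of one fixed analytic monotone function. They can be evaluated to $O(\log N)$ bits in polynomial time, and their $C^n$ norms are $O(N^{2n})$. We proceed in four steps.

1. Replace these functions by interpolants of degree $N^3$ with rounded coefficients. The error is smaller than any prescribed power of $1/N$.
2. Perform $O(\log N)$ Picard iterations of (4) on the triangle, exactly, on rational polynomials. The iteration converges factorially and is stable under uniform perturbations of the kernels and data.
3. Integrate (5) and use (6) to obtain $X_3$ and $X_1$.
4. Invert $X_3$ and $X_1$ by bisection. This is well conditioned because their derivatives are bounded below.

All degrees, bit lengths and operation counts are bounded by an absolute power of $N$. The numbers $k$, $r$ and $M$ affect only the constant factors. ∎

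### 4.3 A test for a prescribed sum

Put $x(u)=Z_0(\ell z(u)-1)\in[-2,0]$. Given a method $\mathcal N$, define

$$
\mathcal F(u)=\frac{Z_0}\eta\sum_{I,l}\lambda_{I,l}\,\mathcal N\big(x(u),\omega_{I,l}\big).
$$

We have $dx=Z_0\ell w\,du$ and $(\ell w)^{-1}\le CN^{2r+3}Q$. Lemmas 3.2, 4.1 and 4.2 therefore give

$$
\mathcal F(u)=\mathcal C_a(u)+B_a+O(1/N)+e(u),
$$

$$
\int_{-Q}^Q|e(u)|\,du\le CN^{k+2r+4}Q\Big(\eta+\frac1\eta\sum_{I,l}\mathrm{Err}(\omega_{I,l})\Big). \tag{11}
$$

For a randomized method, the left side of (11) is averaged over its internal randomness.

Let $u^*$ be an integer with $|u^*|<Q$. The following test decides whether some choice of one entry from each list has sum $u^*$.

Choose a dyadic interval inside each of $x((u^*-1,u^*))$ and $x((u^*,u^*+1))$, occupying at least one eighth of it. Draw $x(u_-)$ and $x(u_+)$ uniformly from these two intervals. Answer yes if $\mathcal F(u_+)-\mathcal F(u_-)>1/2$. The factor $Z_0$ is needed here only to within one percent.

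The number of choices with sum $u^*$ is $\mathcal C_a(u_+)-\mathcal C_a(u_-)$. For large $N$, the answer is thus correct whenever $|e(u_\pm)|\le1/10$. By Markov's inequality,

$$
\Pr(\text{wrong answer})\le80\int_{u^*-1}^{u^*+1}|e(u)|\,du . \tag{12}
$$

The test calls the method $2^{k+1}J$ times, on inputs of length $O(N^{\kappa_0})$. Its cost is

$$
O\big(N^{\kappa_0(\kappa+1)+1}\,\varepsilon^{-1/q}\big) \tag{13}
$$

whenever $1/\varepsilon$ is a fixed power of $N$.

### 4.4 Proofs of the main results

*Proof of Theorem 2.1(b).* As in [1], reduce the entries modulo a random prime $\mathfrak p\le N^{k+1}$. At most $O(N^k\log N)$ primes divide one of the nonzero sums. So with probability $1-o(1)$, the instance has a zero sum exactly when the residues have a sum in $\{0,\mathfrak p,\dots,(k-1)\mathfrak p\}$.

Test these $k$ values with

$$Q=kN^{k+1},\qquad\eta=N^{-2k-2r-6},\qquad\varepsilon=\eta^2 .$$

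The right side of (11) is $O(1/N)$. By (12), all answers are correct with probability $1-o(1)$. Since $q\ge1$, (13) bounds the cost by $O(N^{4k/q+K})$, with $K$ depending only on $r$ and $\kappa$. For circuits, the random bits are removed by taking a majority over $O(N\log N)$ runs and fixing the bits, which adds at most $2$ to $K$. ∎

*Proof of Theorem 2.1(a).*

*Step 1: the random input.* Choose an odd $k\ge3$ and an integer $n\ge n_0(k)$ with probability proportional to $2^{-k}n^{-2}$. Here $n_0(k)$ is large enough for the preceding lemmas to apply. Set

$$N=\lfloor n/k\rfloor,\qquad Q=n^k,\qquad\eta=N^{-k-2r-9}.$$

Draw the $a_{ij}$ independently and uniformly from the integers in $[-Q,Q]$, and draw $I$ and $l$ uniformly. Let $\mu$ be the law of $\omega_{I,l}$. Physically, the main shock leaves behind groups of interfaces at independent random depths.

*Step 2: the test on random lists.* Fix $k$ and $n$, and run the method with $\varepsilon=\eta^2N^{-2}$. Each choice of $(k,n,I,l)$ has probability at least $N^{-2}/C$, so

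$$\mathbb E_a\sum_{I,l}\mathrm{Err}(\omega_{I,l})\le C\eta^2 .$$

By (11), $\mathbb E_a\int|e|\le CQN^{-5}$. Let $u^*$ be uniform on $\{0,\dots,\lfloor Q/N^2\rfloor\}$ and independent of $a$. By (12), the test on $(a,u^*)$ errs with probability $O(N^{-3})$.

To decide whether uniform lists have a *zero* sum, add $u^*$ to every entry of the first list and test for the sum $u^*$. For each $u^*$ this shift is injective. On the event that the entries stay in $[-Q,Q]$, the joint law of the shifted lists and $u^*$ is therefore dominated by the uniform law. So the probability that the entries stay in range and the answer is wrong is $O(N^{-3})$.

*Step 3: finding a solution.* Given an instance of random $k$-SUM, arrange $kN$ of its numbers into lists $a$. For each $(i,j)$, let $a^{ij}$ be $a$ with the entry $a_{ij}$ drawn afresh. Each $a^{ij}$ is uniformly distributed. Apply Step 2 to all of them, with the same $u^*$. Output the original entries $a_{ij}$ for which $a^{ij}$ is reported to have no zero sum.

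Only $2N$ original or fresh numbers occur in a first list. Some shifted entry therefore leaves the range with probability at most $1/N$. Hence all $kN$ answers are correct with probability $1-o(1)$.

Suppose that $a$ has exactly one zero sum. Redrawing an entry outside this solution preserves it. Redrawing one of its $k$ entries leaves a zero sum with probability at most $N^{k-1}/(2Q+1)\le1/N$. Apart from events of total probability $o(1)$, the output is thus the solution whenever it is unique.

It remains to bound the probability of a unique solution from below. A given tuple sums to zero with probability at least $1/(CQ)$, as one sees by restricting its first $k-1$ entries to $[-Q/k,Q/k]$. Given its entries, any other tuple contains an independent entry, and so sums to zero with probability at most $1/(2Q+1)$. Since $N^k\le Q\le CN^k$, the probability of exactly one solution is at least

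$$\frac{N^k}{CQ}\Big(1-\frac{N^k}{2Q}\Big),$$

which is bounded below by a positive constant.

Finally, $1/\varepsilon=N^{2k+4r+20}$. By (13), the $kN$ tests cost $O(n^{2k/q+K})$, with $K$ depending only on $r$ and $\kappa$. For circuits, the random bits are fixed by averaging. ∎

*Proof of Corollary 2.2.* The number $K$ does not depend on $k$. If $q>4$, choose $c$ with $2/q<c<1/2$. Then $2k/q+K\le ck$ for all large $k$, contrary to (H1). In the same way $q>8$ contradicts (H2).

For (H3) we use the known passage from satisfiability to $k$-SUM; compare [16]. The textbook reduction turns a formula with $M$ variables and clauses into a subset-sum instance with $2M$ numbers of $O(M)$ bits. Split these numbers into $k$ nearly equal groups, list the subset sums of each group, and subtract the target from the first list. After padding by repetition, this is a $k$-SUM instance with $N=2^{\lceil2M/k\rceil}$. Theorem 2.1(b) solves it at cost $O(2^{(8/q+2K/k)M})$. Letting $k\to\infty$ gives $8/q\ge c_0$. ∎

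**Remark 4.3.** The worst-case barriers also hold for a single scalar output, the momentum $\int_{x_1}^{x_2}v(T,x,\omega)\,dx$ of a prescribed cell. If this is available to accuracy $\varepsilon$, replace the random points in Section 4.3 by averages over the two dyadic intervals. The error in each average is bounded by the right side of (11), with $\varepsilon$ in place of $\mathrm{Err}$.

## 5 Conclusions

For Burgers' equation, shocks place no limit on the attainable order. For the Euler equations they do, under standard complexity hypotheses, already in one space dimension and for arbitrarily weak waves. A shock turns smooth variations of the datum into sharp interfaces, and multiple reflections among these interfaces carry out a hard counting problem. Additional smoothness changes only the constant $K$ in Theorem 2.1. The high-order DNN schemes sought in [8] therefore cannot reach arbitrarily high order in gas dynamics, whatever loss function or optimizer is used, unless the circuit form of the exponential time hypothesis fails.

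The exact optimal order remains open. The proof loses a factor of two by using a probe weak enough for linear acoustics to apply. It also does not cover $\gamma>5/3$, or data that are smooth on the whole line.
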